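\documentclass[a4paper,11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{{\bs A}}
\newcommand{\bd}{{\bs\varphi}}
\newcommand{\tbd}{{\tilde{\bs\varphi}}}
\newcommand{\tK}{{\widetilde K}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The mutual information of a large time and frequency dependent Gaussian
MIMO channel: a second moment approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
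Consider a channel with $T$ transmit and $N$ receive antennas, made of a
deterministic frequency selective part and a stationary Gaussian multipath part.
The coefficients of the latter are independent across antenna pairs and delays,
with a common power profile and a common Doppler spectrum. Hachem, Moustakas and
Pastur found a deterministic approximation of its mutual information per receive
antenna for large $N$ and $T$. We give a short self-contained proof of their
theorem. Its probabilistic part is one second moment estimate for the resolvent
of a finite matrix. The proof requires only that $N\to\infty$ while $N/T$ and
the signal to noise ratio stay bounded. The original conditions on the coherence
time and on the spectral norms of the deterministic part are thereby removed.
\end{abstract}

\section{Introduction and problem statement}
\label{intro}

It has been known since Foschini and Gans~\cite{FG} and Telatar~\cite{Tel} that
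the mutual information of a Multiple Input Multiple Output (MIMO) link can grow
in proportion to the number of antennas. Hachem, Moustakas and Pastur~\cite{HMP}
computed the proportionality factor for a Gaussian channel which is at once
correlated in time, frequency selective and non-centered. The purpose of this
paper is to prove their result by simpler means.

With $T$ transmit and $N$ receive antennas, the output at time $k\in\ZZ$ is
\[
\mathsf y(k)=\sum_{\ell:\,|k-\ell|\le L}H(k,\ell)\,\mathsf s(\ell)+\mathsf v(k).
\]
The inputs $\mathsf s(\ell)\in\CC^T$ and the noises $\mathsf v(k)\in\CC^N$ are
standard complex Gaussian vectors, independent of each other and of the
$N\times T$ random matrices $H(k,\ell)$, which the receiver knows. Put
$H(k,\ell)=0$ for $|k-\ell|>L$, and let
\[
H^n=[H(k,\ell)]_{|k|\le n,\ |\ell|\le n+L}.
\]
The mutual information per unit time is~\cite{Tel,HMP}
\begin{equation}
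\label{def-I}
I_T=\limsup_{n\to\infty}\frac1{2n+1}\,\EE\log\det(I+H^nH^{n*}).
\end{equation}
The main theorem of~\cite{HMP} states that $I_T/N-\mathcal I_T\to0$ when $N$ and
$T$ grow at the same rate, where $\mathcal I_T$ is explicit in terms of the
solution of two integral equations. It assumes that the time covariance of the
fading and the spectral norms of the deterministic taps are summable, with sums
bounded in $T$. We prove it for the same Gaussian model, assuming only that
$N\to\infty$ and that $N/T$ and the Signal to Noise Ratio (SNR) are bounded.

The proof in~\cite{HMP} works with an unbounded ergodic operator. Three variance
bounds are obtained from the Poincar\'e-Nash inequality and a truncation. They
serve to close four coupled families of equations, whose stability is then
studied. Existence and uniqueness for the limiting equations need two further
arguments, and the formula for $\mathcal I_T$ is left to an adaptation
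of~\cite{HLN}. Among later works, \cite{HHS} obtains the large dimensional limit
by another method for a centered square channel which is independent in time,
and \cite{ZTZXS} treats centered matrices with a general well conditioned
covariance. The comparison with free probability in~\cite{BBvH} applies to
general Gaussian matrices. Its error involves the norm of the covariance matrix
of the entries, which for $H^n$ is bounded in $n$ only if the Doppler spectrum
has a bounded density.

Our argument is the following. We compare the resolvent $G$ of a finite matrix
built from $H^n$ with a section $M_n$ of a deterministic convolution operator
$M$. Up to a boundary term, the resolvent identity reads
\[
G-M_n=-M_n\,\eta(G-M_n)\,G-M_nZ ,
\]
where the linear map $\eta$ depends only on traces over the antennas, and $Z$ is
a Gaussian divergence. Far from the spectrum, the first term on the right is
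absorbed by the left hand side. The second is bounded in mean square. Since
traces are taken over the antennas and not over time, this bound involves a
transposition of the antenna indices alone, an operation which can greatly
increase the norm of a block matrix (see~\cite{FM}, where it acts on a
resolvent). The key point is that here it acts only on $M$, and \emph{it leaves
the norm of a convolution operator unchanged}. No decay of the time covariance
is therefore needed.

Several ingredients are borrowed. Estimating moments of $Z$ against a
deterministic matrix is the method of He, Knowles and Rosenthal~\cite{HKR}, who
use it for scalar observables of mean-field matrices. The second moment formula
for a divergence is classical, see~\cite{Stein,BZ}. Solving the limiting
equations by a hyperbolic contraction follows~\cite{HRS}
and~\cite[App.~A]{AEK}. Working far from the spectrum and concluding by
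analyticity is done in~\cite{HMP}, and identifying $\mathcal I_T$ through its
derivative in the noise level is done in~\cite{HLN}. Our contribution is the
transposition estimate (Lemma~\ref{transp}) and the short proof built on it.

The results are stated in Section~\ref{results} and proven in
Sections~\ref{prf-ids}--\ref{prf-approx}. No result of~\cite{HMP} is used.

\section{Assumptions and the results}
\label{results}

For each $T$, we are given integers $N\ge1$ and $L\ge0$, deterministic
$N\times T$ matrices $A(d)$ and numbers $\phi(d)\ge0$, both vanishing for
$|d|>L$, and a covariance function $\gamma$ on $\ZZ$ with $\gamma(0)=1$. All of
them may depend on $T$, which we mostly omit from the notation. We write
$\sigma^2=\sum_d\phi(d)^2$ and take $\sigma>0$. The channel is
\[
H(k,\ell)=A(k-\ell)+\frac{\phi(k-\ell)}{\sqrt T}\,W(k,\ell),
\]
where the entries of the matrices $W(k,\ell)$ are jointly Gaussian, centered and
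circularly symmetric, with
\begin{equation}
\label{cov}
\EE\bigl[W_{ij}(k,\ell)\overline{W_{i'j'}(k',\ell')}\bigr]
=\delta_{i,i'}\,\delta_{j,j'}\,\delta_{k-\ell,k'-\ell'}\,\gamma(k-k').
\end{equation}
Let $\|\cdot\|$ be the spectral norm and $\fro{\cdot}$ the Frobenius norm. The
SNR is
\[
\rho_T=\sigma^2+\frac1N\sum_d\fro{A(d)}^2 .
\]
The asymptotic statements use two assumptions:
\begin{enumerate}
\item\label{as-reg} $N\to\infty$ as $T\to\infty$, and $\bs c=\sup_T N/T$ is finite.
\item\label{as-snr} $\bs\rho=\sup_T\rho_T$ is finite.
\end{enumerate}
Both follow from the hypotheses of~\cite{HMP}. These ask that $N/T$ and
$\sigma^2$ be bounded and have positive lower limits, and that
$\sum_d|\gamma(d)|$ and $\sum_d\|A(d)\|$ be bounded in $T$; note that
$\rho_T\le\sigma^2+(\sum_d\|A(d)\|)^2$.

The Stieltjes transform of a probability measure $\nu$ on $\RR_+=[0,\infty)$ is
the holomorphic function $s(z)=\int(\lambda-z)^{-1}\nu(d\lambda)$ on
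$\CC\setminus\RR_+$. We use the classical criterion~\cite[Appendix]{KN}: a
holomorphic function $s$ on $\CC_+=\{\Im z>0\}$ is of this form if
\begin{equation}
\label{crit}
\Im s(z)\ge0,\qquad \Im(zs(z))\ge0,\qquad
\lim_{y\to\infty}-\imath y\,s(\imath y)=1 .
\end{equation}

Let $\nu^n_T$ be the expectation of the normalized eigenvalue counting measure
of $H^nH^{n*}$.

\begin{theorem}
\label{I-ids}
For fixed $T$, the measures $\nu_T^n$ converge weakly as $n\to\infty$ to a
probability measure $\mu_T$. The upper limit in~\eqref{def-I} is a limit, and
$I_T=N\int\log(1+\lambda)\,\mu_T(d\lambda)<\infty$.
\end{theorem}

The density of states in~\cite{HMP} is the deterministic almost sure limit of
the counting measures. It equals $\mu_T$ by dominated convergence. We neither
need nor reprove its operator theoretic description. Let $\bs m_T$ be the
Stieltjes transform of $\mu_T$.

Functions of the frequency $f$ are $1$-periodic, and integrals in $f$ or $v$ are
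over $\RR/\ZZ$. Let $\bA(f)=\sum_d e^{2\imath\pi df}A(d)$. By Herglotz's
theorem, $\gamma(d)=\int e^{-2\imath\pi dv}\,\Gamma(dv)$ for a probability
measure $\Gamma$, the Doppler spectrum. Define
\begin{equation}
\label{def-K}
Kh(f)=\sigma^2\int h(f-v)\,\Gamma(dv),\qquad
\tK h(f)=\sigma^2\int h(f+v)\,\Gamma(dv),
\end{equation}
and consider, for a given $z$, the following equations at every $f$:
\begin{equation}
\label{system}
\begin{split}
\bd&=\frac1T\tr\Bigl[-z(1+K\tbd)I_N+\frac{\bA\bA^*}{1+\tK\bd}\Bigr]^{-1},\\
\tbd&=\frac1T\tr\Bigl[-z(1+\tK\bd)I_T+\frac{\bA^*\bA}{1+K\tbd}\Bigr]^{-1}.
\end{split}
\end{equation}
Solutions are sought among the Borel functions for which $K\tbd$ and $\tK\bd$
converge absolutely. When $\gamma$ is summable, $\Gamma$ has the continuous
density $\sum_d e^{2\imath\pi df}\gamma(d)$ and \eqref{system} is the system
of~\cite{HMP}. Any Lebesgue integrable solution is then continuous, so it
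belongs to our class.

\begin{theorem}
\label{det-eq}
For every $T$ and every $z\in\CC_+$, the system~\eqref{system} has exactly one
solution $(\bd(\cdot,z),\tbd(\cdot,z))$ for which $\Im\bd$, $\Im\tbd$,
$\Im(z\bd)$ and $\Im(z\tbd)$ are everywhere nonnegative. It is continuous in
$f$, and these four functions are positive. For each $f$, the functions
$(T/N)\bd(f,\cdot)$ and $\tbd(f,\cdot)$ are Stieltjes transforms of probability
measures on $\RR_+$, and so extend to $\CC\setminus\RR_+$. The function
\[
\bs p_T(z)=\frac TN\int\bd(f,z)\,df
\]
is the Stieltjes transform of a probability measure $\bs\pi_T$ on $\RR_+$ with
$\int\lambda\,\bs\pi_T(d\lambda)\le\rho_T$.
\end{theorem}

\begin{theorem}
\label{approx}
For every $T$ and every $x\ge2\sigma^2\sqrt{N/T}$,
\begin{equation}
\label{bound}
|\bs m_T(-x)-\bs p_T(-x)|\le\frac{4\sigma}{x^{3/2}\,(N\wedge T)} .
\end{equation}
Under Assumptions~\ref{as-reg} and~\ref{as-snr}, the sequences $\{\mu_T\}$ and
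$\{\bs\pi_T\}$ are tight, and
\[
\int g\,d\mu_T-\int g\,d\bs\pi_T\xrightarrow[T\to\infty]{}0
\]
for every continuous $g:\RR_+\to\CC$ with $g(\lambda)=o(\lambda)$ at infinity.
In particular, $\bs m_T(z)-\bs p_T(z)\to0$ for every $z\in\CC\setminus\RR_+$.
\end{theorem}

\begin{theorem}
\label{capa}
Let $\mathcal I_T=\int\log(1+\lambda)\,\bs\pi_T(d\lambda)$. Under
Assumptions~\ref{as-reg} and~\ref{as-snr},
\[
N^{-1}I_T-\mathcal I_T\xrightarrow[T\to\infty]{}0 .
\]
For every $T$, with $\bd$ and $\tbd$ evaluated at $z=-1$,
\begin{align*}
\mathcal I_T&=\frac1N\int\log\det\Bigl((1+K\tbd)I_N
+\frac{\bA\bA^*}{1+\tK\bd}\Bigr)\,df\\
&\quad+\frac TN\int\log(1+\tK\bd)\,df-\frac TN\int\bd\,K\tbd\,df .
\end{align*}
\end{theorem}

These statements correspond to Theorems~2.1--2.4 of~\cite{HMP}. They also cover
two features of the simulations in that paper which its hypotheses exclude: the
Jakes covariance $\gamma(d)=J_0(2\pi f_{\mathrm D}d)$, which is not summable,
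and a fixed number of rank one line of sight taps with norms of order $\sqrt T$.
Non-ergodic fading, such as $\gamma\equiv1$, is allowed too. In that case $I_T$
is to be read as the average~\eqref{def-I}.

\section{The density of states. Proof of Theorem~\ref{I-ids}}
\label{prf-ids}

Let $\cP_\rho$ be the set of probability measures on $\RR_+$ with first moment
at most $\rho$. We use three standard facts.
\begin{itemize}
\item[(a)] $\cP_\rho$ is tight and weakly compact, by Markov's inequality and
Fatou's lemma.
\item[(b)] If $g$ is continuous and $o(\lambda)$, then $\nu\mapsto\int g\,d\nu$
is weakly continuous on $\cP_\rho$, by uniform integrability.
\item[(c)] By analyticity, a measure in $\cP_\rho$ is determined by the values
$s(-x)$ of its Stieltjes transform for large $x$. Moreover,
$s(-x)=\frac d{dx}\int\log(x+\lambda)\,\nu(d\lambda)$.
\end{itemize}

The first moment of $\nu^n_T$ is $\EE\fro{H^n}^2/((2n+1)N)=\rho_T$. Fix $x>0$,
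let $H_{[m]}$ consist of $m$ consecutive block rows of $[H(k,\ell)]$, and put
$a_m=\EE\log\det(xI+H_{[m]}H_{[m]}^*)$. By stationarity, the position of the
rows is irrelevant. The determinant of a positive definite matrix is at most the
product of those of its two diagonal blocks (Fischer's inequality), so
$a_{m+m'}\le a_m+a_{m'}$. Hence
\[
\int\log(x+\lambda)\,\nu^n_T(d\lambda)=\frac{a_{2n+1}}{(2n+1)N}
\]
converges for every $x>0$. By (b) and (c), all the limit points of
$\{\nu^n_T\}_n$ coincide. By (a), the sequence converges to some
$\mu_T\in\cP_{\rho_T}$. The case $x=1$ gives the formula for $I_T$. \qed

\section{Proof of Theorem~\ref{det-eq}}
\label{prf-det-eq}

Write $z\in\CC\setminus\RR_+$ as $z=-w^2$ with $\Re w>0$, and put $u=w\bd$ and
$\tilde u=w\tbd$. The system~\eqref{system} becomes
\begin{gather}
u=\frac1T\tr\bigl(bI_N+\bA\bA^*/\tilde b\bigr)^{-1},\qquad
\tilde u=\frac1T\tr\bigl(\tilde bI_T+\bA^*\bA/b\bigr)^{-1},\label{eq-u}\\
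b=w+K\tilde u,\qquad \tilde b=w+\tK u.\label{eq-b}
\end{gather}
Substituting~\eqref{eq-u} in~\eqref{eq-b} gives a fixed point equation
$\beta=F_w(\beta)$ for $\beta=(b,\tilde b)$. If $z\in\CC_+$, then
$\arg w\in(-\pi/2,0)$. Since $\bd=u/w$ and $z\bd=-wu$, the four sign conditions
say exactly that $u$ and $\tilde u$ take their values in the sector
\[
\Sigma_w=\{re^{\imath t}:\ r\ge0,\ |t|\le|\arg w|\}\subset\{a:\Re a\ge0\}.
\]

\subsection{The uniqueness}

For complex numbers $a,a'$ with nonnegative real parts, write
$a\sim_\varepsilon a'$ if $|a-a'|\le\varepsilon\sqrt{\Re a\,\Re a'}$.

\begin{lemma}
\label{hyp}
The relation $\sim_\varepsilon$ is preserved by sums and integrals with
nonnegative weights, and by inversion of nonzero numbers. If
$a\sim_\varepsilon a'$ and $\Re a,\Re a'\le C$, then
$w+a\sim_{\kappa\varepsilon}w+a'$ with $\kappa=C/(C+\Re w)$.
\end{lemma}
\begin{proof}
The three claims follow respectively from the Cauchy-Schwarz inequality, from
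$\Re(1/a)=\Re a/|a|^2$, and from $\Re a\le\kappa\,\Re(w+a)$.
\end{proof}

Take $C=\sigma^2(1\vee N/T)/\Re w$, and let $\mathcal B_w$ be the set of pairs
of Borel functions with values in the half disc $\{w+a:\Re a\ge0,\ |a|\le C\}$.
In terms of the eigenvalues $\lambda_i\ge0$ of $\bA\bA^*$,
\[
u=\frac1T\sum_{i=1}^N\frac1{b+\lambda_i/\tilde b},
\]
and similarly for $\tilde u$. So if $\Re b,\Re\tilde b\ge\Re w$, then
\begin{equation}
\label{apriori}
\Re u>0,\qquad\Re\tilde u>0,\qquad |u|\le\frac{N}{T\,\Re w},\qquad
|\tilde u|\le\frac1{\Re w},
\end{equation}
and $F_w(\beta)\in\mathcal B_w$. Thus $F_w$ maps $\mathcal B_w$ into itself, and
any solution with $\Re u,\Re\tilde u\ge0$ gives a fixed point in $\mathcal B_w$.

Any two points of the half disc satisfy $\sim_\varepsilon$ with
$\varepsilon=2C/\Re w$. The map $F_w$ is composed of the operations of
Lemma~\ref{hyp} and ends with the addition of $w$, so each application
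multiplies $\varepsilon$ by $\kappa<1$. Therefore, for
$\beta,\beta'\in\mathcal B_w$,
\begin{equation}
\label{contr}
\|F_w^k(\beta)-F_w^k(\beta')\|_\infty\le\kappa^k\,\frac{2C}{\Re w}\,(C+\Re w).
\end{equation}
This proves the uniqueness.

\subsection{The existence}

Apply~\eqref{contr} with $\beta=(w,w)$ and $\beta'=F_w(\beta)$. It shows that
the iterates $F_w^k(w,w)$ converge, uniformly in $f$ and locally uniformly in
$w$. They are continuous in $(f,w)$ and holomorphic in $w$. They take their
values in $\Sigma_w$, because this closed convex cone contains $w$ and the
inverses of its nonzero elements. The limit is a fixed point with the same three
properties, which pass to $u$ and $\tilde u$ by~\eqref{eq-u}. We have thus
solved~\eqref{system} on $\CC\setminus\RR_+$, with the required signs on $\CC_+$.

When $z=\imath y$ and $y\to\infty$, we have $\Re w\to\infty$ and $C\to0$. Hence
$-z\bd=wu\to N/T$ and $-z\tbd\to1$, uniformly in $f$. By~\eqref{crit}, the
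functions $(T/N)\bd(f,\cdot)$, $\tbd(f,\cdot)$ and $\bs p_T$ are Stieltjes
transforms of probability measures on $\RR_+$.

Such a transform satisfies $\Im s>0$ on $\CC_+$, and also $\Im(zs)>0$ unless the
measure is $\delta_0$. At $w=1$ we have $u,\tilde u>0$, hence $b,\tilde b>1$,
hence $(T/N)\bd(f,-1)<1$ and $\tbd(f,-1)<1$. This excludes $\delta_0$.

Finally, let $w>0$ and $x=w^2$. Then $\tilde b\ge w$ and $0<b\le w+\sigma^2/w$, so
\[
\bd(f,-x)\ge\frac1T\sum_{i=1}^N\frac1{x+\sigma^2+\lambda_i}
\ge\frac1T\sum_{i=1}^N\Bigl(\frac1x-\frac{\sigma^2+\lambda_i}{x^2}\Bigr).
\]
Integrating in $f$ and using Parseval's identity, we get
$\int\frac{x\lambda}{x+\lambda}\,\bs\pi_T(d\lambda)=x-x^2\bs p_T(-x)\le\rho_T$.
Letting $x\to\infty$ gives the bound on the first moment. \qed

\section{Proofs of Theorems~\ref{approx} and~\ref{capa}}
\label{prf-approx}

Fix $T$ and $x=w^2$ with $w>0$. Let $u,\tilde u$ be the solution
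of~\eqref{eq-u}--\eqref{eq-b} found above. It is positive and continuous.

\subsection{Notations and basic tools}

Number the receive antennas $1,\dots,N$ and the transmit antennas
$N+1,\dots,N+T$. An operator $Y$ on $l^2(\ZZ)^{N+T}$ is written in blocks
$Y_{ij}$ \emph{indexed by the antennas}, each block acting on the time variable.
Let $P$ be the projection which keeps the times $|k|\le n$ for $i\le N$ and the
times $|k|\le n+L$ for $i>N$. We call an operator on the range of $P$ a
\emph{window matrix}, and write $Y_n=PYP$. Blocks of window matrices are padded
with zeros when needed.

The convolution operator with continuous matrix symbol $\bs B(f)$ has the
entries $\widehat{\bs B}_{ij}(k-\ell)$, where
$\widehat{\bs B}(d)=\int e^{-2\imath\pi df}\bs B(f)\,df$. The Fourier transform
turns it into multiplication by $\bs B$, so its norm is $\max_f\|\bs B(f)\|$.
Let $\cA$ and $D$ be the convolution operators with symbols
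\[
\begin{bmatrix}0&\bA\\-\bA^*&0\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}(K\tilde u)I_N&0\\0&(\tK u)I_T\end{bmatrix}.
\]
Ordering the rows and columns of $H^n$ by antenna, define the centered window
matrix $\cX$ and the two resolvents $G$ and $M$ by
\[
\cA_n+\cX=\begin{bmatrix}0&H^n\\-H^{n*}&0\end{bmatrix},\qquad
G=(w+\cA_n+\cX)^{-1},\qquad M=(w+\cA+D)^{-1}.
\]
Since $\cA$ and $\cX$ are skew-Hermitian and $D\ge0$, these inverses exist and
\begin{equation}
\label{norms}
\|G\|\le1/w,\qquad\|M\|\le1/w .
\end{equation}
By Schur's complement formula, the upper left corner of $G$ is
$w(x+H^nH^{n*})^{-1}$. For the same reason, the two diagonal corners of the
symbol $\bs M(f)$ of $M$ are the inverses in~\eqref{eq-u}, with traces $Tu(f)$
and $T\tilde u(f)$.

For a window matrix $Y$, define the traces over the antennas and a Hilbertian
seminorm by
\[
\tau(Y)=\sum_{i\le N}Y_{ii},\qquad\tilde\tau(Y)=\sum_{i>N}Y_{ii},\qquad
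\tn Y^2=\frac{\fro{\tau(Y)}^2}N+\frac{\fro{\tilde\tau(Y)}^2}T .
\]
The Cauchy-Schwarz inequality gives $\tn Y\le\fro Y$.

The blocks $\cX_{ij}$ with $i\le N<j$ are independent copies of $\xi/\sqrt T$,
where
\[
\xi=[\phi(k-\ell)W_{11}(k,\ell)]_{|k|\le n,\ |\ell|\le n+L}.
\]
We have $\cX_{ji}=-\cX_{ij}^*$, and the other blocks vanish. By circular
symmetry, entries of blocks with distinct ordered pairs $(i,j)$ are orthogonal
in $L^2$. Being Gaussian, $\cX$ is a finite sum
$\sum_\alpha\zeta_\alpha E_\alpha$, with independent real standard Gaussian
variables $\zeta_\alpha$ and deterministic skew-Hermitian matrices $E_\alpha$.
Set
\[
\eta(Y)=\sum_\alpha E_\alpha YE_\alpha^*,
\]
which equals $\EE[\cX Y\cX^*]$ for deterministic $Y$. By the orthogonality just
noted, $\eta(Y)$ is block diagonal. Its first $N$ diagonal blocks equal
$\theta(\tilde\tau(Y)/T)$ and its last $T$ equal $\tilde\theta(\tau(Y)/T)$,
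where $\theta(y)=\EE[\xi y\xi^*]$ and $\tilde\theta(y)=\EE[\xi^*y\xi]$ are, by
\eqref{cov}, the linear maps
\begin{equation}
\label{theta}
\begin{aligned}
\theta(y)(k,k')&=\gamma(k-k')\sum_d\phi(d)^2\,y(k-d,k'-d),&&|k|,|k'|\le n,\\
\tilde\theta(y)(\ell,\ell')&=\gamma(\ell'-\ell)\sum_d\phi(d)^2\,y(\ell+d,\ell'+d),
&&|\ell|,|\ell'|\le n+L .
\end{aligned}
\end{equation}
In particular $\EE\xi\xi^*\le\sigma^2I$ and $\EE\xi^*\xi\le\sigma^2I$. Since
$|\gamma|\le1$, both maps increase the Frobenius norm by a factor at most
$\sigma^2$. Summing over the diagonal blocks gives
\begin{equation}
\label{eta}
\fro{\eta(Y)}\le\sigma^2\sqrt{N/T}\;\tn Y .
\end{equation}

The next lemma is where the large number of antennas is used.

\begin{lemma}
\label{transp}
For every window matrix $Y$,
\[
\sum_\alpha\tn{M_nE_\alpha Y}^2\le\frac{\sigma^2}{x\,T\,(N\wedge T)}\,\fro Y^2 .
\]
\end{lemma}
\begin{proof}
The operator whose $(i,r)$ block is $M_{ri}$ is the convolution operator whose
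symbol is the transpose of $\bs M(f)$. A matrix and its transpose have the same
norm, so this operator has norm $\|M\|\le1/w$. Hence, for any finite rank
operators $y_r$ on $l^2(\ZZ)$,
\begin{equation}
\label{pt}
\sum_i\Bigl\|\sum_rM_{ri}\,y_r\Bigr\|_{\mathrm F}^2\le\frac1x\sum_r\fro{y_r}^2 .
\end{equation}
For fixed $Y$, the sum to be bounded equals $\EE\tn{M_n\cX Y}^2$. We have
\[
\tau(M_n\cX Y)=\sum_{i,j}\Bigl(\sum_{r\le N}(M_n)_{ri}\,\cX_{ij}\,Y_{jr}\Bigr),
\]
and the terms indexed by distinct pairs $(i,j)$ are orthogonal in $L^2$. In each
term, replacing $M_n$ with $M$ only removes a projection on the left, the same
for all $r\le N$, so it cannot decrease the norm. Each $\cX_{ij}$ is either zero
or distributed as $\xi_j/\sqrt T$, where $\xi_j=\xi$ for $j>N$ and
$\xi_j=-\xi^*$ for $j\le N$. Using~\eqref{pt} and then
$\EE\xi_j^*\xi_j\le\sigma^2I$, we obtain
\[
\EE\fro{\tau(M_n\cX Y)}^2
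\le\frac1T\sum_j\EE\sum_i\Bigl\|\sum_{r\le N}M_{ri}\,\xi_jY_{jr}\Bigr\|_{\mathrm F}^2
\le\frac{\sigma^2}{xT}\sum_j\sum_{r\le N}\fro{Y_{jr}}^2 .
\]
The same bound holds for $\tilde\tau$, with $r>N$. Add the two and divide by
$N\wedge T$.
\end{proof}

We also need the classical bound on the second moment of a Gaussian
divergence~\cite{Stein,BZ}. Write $\partial_\alpha=\partial/\partial\zeta_\alpha$.

\begin{lemma}
\label{stein}
Let $V_\alpha$ be window matrices depending smoothly on $(\zeta_\alpha)$, bounded
together with their first two derivatives, and let
$V=\sum_\alpha(\zeta_\alpha-\partial_\alpha)V_\alpha$. Then
\[
\EE\tn V^2\le\sum_\alpha\EE\tn{V_\alpha}^2
+\sum_{\alpha,\alpha'}\EE\tn{\partial_{\alpha'}V_\alpha}^2 .
\]
\end{lemma}
\begin{proof}
By integration by parts, $\zeta_\alpha-\partial_\alpha$ is the adjoint of
$\partial_\alpha$ for the Gaussian measure. Moreover
$\partial_\alpha V=V_\alpha+\sum_{\alpha'}(\zeta_{\alpha'}-\partial_{\alpha'})
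\partial_\alpha V_{\alpha'}$. If $\langle\cdot,\cdot\rangle$ is the Hermitian
form of $\tn\cdot$, it follows that
\[
\EE\tn V^2=\sum_\alpha\EE\langle V_\alpha,\partial_\alpha V\rangle
=\sum_\alpha\EE\tn{V_\alpha}^2
+\sum_{\alpha,\alpha'}\EE\langle\partial_{\alpha'}V_\alpha,\partial_\alpha V_{\alpha'}\rangle .
\]
Apply the Cauchy-Schwarz inequality to the last sum.
\end{proof}

Finally, $M_n$ satisfies the window version of~\eqref{eq-u}--\eqref{eq-b} up to
a boundary term.

\begin{lemma}
\label{boundary}
The window matrix $R=M_n(w+\cA_n+\eta(M_n))-I$ satisfies $\fro R^2=o(n)$ as
$n\to\infty$, with $T$ and $w$ fixed.
\end{lemma}
\begin{proof}
Inserting $P+(I-P)$ in the middle of $PMM^{-1}P=P$ gives
\[
R=M_n(\eta(M_n)-D_n)-PM(I-P)M^{-1}P .
\]
The matrices $\tau(M_n)/T$ and $\tilde\tau(M_n)/T$ are Toeplitz with symbols $u$
and $\tilde u$. The maps $K$ and $\tK$ multiply the $d$-th Fourier coefficient by
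$\sigma^2\gamma(d)$ and $\sigma^2\gamma(-d)$ respectively. So
by~\eqref{theta}, the block diagonal matrix $\eta(M_n)-D_n$ has its first $N$
diagonal blocks equal to zero. In the other $T$, the entry $(\ell,\ell')$
vanishes if $|\ell|,|\ell'|\le n-L$, and its modulus is always at most
$\sigma^2|\hat u(\ell-\ell')|$. Hence
$\fro{\eta(M_n)-D_n}^2\le8LT\sigma^4\int u^2\,df$ for $n\ge L$.

For the second term, $M^{-1}$ is bounded. Counting the pairs $(k,\ell)$ with
$|k|\le n+L$, $|\ell|>n$ and $k-\ell=d$, we find
\[
\fro{PM(I-P)}^2\le\sum_d\bigl(2L+|d|\wedge(2n+1)\bigr)\,\fro{\widehat{\bs M}(d)}^2 .
\]
This is $o(n)$ by Parseval's identity and dominated convergence.
\end{proof}

\subsection{The second moment estimate; end of the proof of Theorem~\ref{approx}}

Assume that $x\ge2\sigma^2\sqrt{N/T}$. Since $\partial_\alpha G=-GE_\alpha G$
and $E_\alpha^*=-E_\alpha$,
\[
Z:=\sum_\alpha(\zeta_\alpha-\partial_\alpha)(E_\alpha G)=\cX G-\eta(G)G .
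\]
Subtracting $M_n=M_n(w+\cA_n+\cX)G$ from $G+RG=M_n(w+\cA_n+\eta(M_n))G$ yields
\[
G-M_n=-M_n\,\eta(G-M_n)\,G-M_nZ-RG .
\]
By~\eqref{norms} and~\eqref{eta}, the first term on the right has Frobenius norm
at most $\frac12\tn{G-M_n}$. Therefore
\begin{equation}
\label{absorb}
\tn{G-M_n}\le2\,\tn{M_nZ}+2\fro R/w .
\end{equation}

Apply Lemma~\ref{stein} with $V_\alpha=M_nE_\alpha G$, for which
$\partial_{\alpha'}V_\alpha=-M_nE_\alpha GE_{\alpha'}G$. Then apply
Lemma~\ref{transp}, for each realization, with $Y=G$ and with
$Y=GE_{\alpha'}G$. This gives
\[
\EE\tn{M_nZ}^2\le\frac{\sigma^2}{x\,T\,(N\wedge T)}\;
\EE\Bigl[\fro G^2+\sum_{\alpha'}\fro{GE_{\alpha'}G}^2\Bigr].
\]
Put $n_1=2n+1$ and $n_2=n_1+2L$. By~\eqref{norms}, $\fro G^2\le(N+T)n_2/x$ and
\[
\sum_{\alpha'}\fro{GE_{\alpha'}G}^2\le\frac{\EE\fro\cX^2}{x^2}
=\frac{2\sigma^2Nn_1}{x^2}\le\frac{\sqrt{NT}\,n_2}x .
\]
As $N+T+\sqrt{NT}\le3NT/(N\wedge T)$, we obtain
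\begin{equation}
\label{second}
\EE\tn{M_nZ}^2\le\frac{3\sigma^2Nn_2}{x^2\,(N\wedge T)^2}.
\end{equation}

The descriptions of the corners of $G$ and $\bs M$ show that
\[
\EE\tr\tau(G-M_n)=Nn_1w\Bigl(\int\frac{\nu^n_T(d\lambda)}{x+\lambda}-\bs p_T(-x)\Bigr).
\]
Since $|\tr\tau(Y)|\le\sqrt{Nn_1}\,\tn Y$, the bounds~\eqref{absorb}
and~\eqref{second} give
\[
\Bigl|\int\frac{\nu^n_T(d\lambda)}{x+\lambda}-\bs p_T(-x)\Bigr|
\le\frac{2\sqrt3\,\sigma}{x^{3/2}\,(N\wedge T)}\sqrt{\frac{n_2}{n_1}}
+\frac{2\fro R}{x\sqrt{Nn_1}} .
\]
Let $n\to\infty$. By Theorem~\ref{I-ids} and Lemma~\ref{boundary}, we
get~\eqref{bound}.

Now let Assumptions~\ref{as-reg} and~\ref{as-snr} hold, and recall the facts
(a)--(c) of Section~\ref{prf-ids}. All the measures $\mu_T$ and $\bs\pi_T$ lie
in $\cP_{\bs\rho}$. By (a) they are tight, and every subsequence has a further
subsequence along which both converge. By~\eqref{bound}, the Stieltjes
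transforms of the two limits agree at $-x$ for all $x\ge2\bs\rho\sqrt{\bs c}$.
The limits are equal by (c), and (b) gives $\int g\,d\mu_T-\int g\,d\bs\pi_T\to0$.
\qed

\subsection{Proof of Theorem~\ref{capa}}

The convergence follows from Theorems~\ref{I-ids} and~\ref{approx} with
$g(\lambda)=\log(1+\lambda)$. To compute $\mathcal I_T$, define for $s,t>0$ and
each frequency $f$
\[
J(s,t)=\frac1T\log\det\Bigl(sI_N+\frac{\bA\bA^*}t\Bigr)+\log t
=\frac1T\log\det\Bigl(tI_T+\frac{\bA^*\bA}s\Bigr)+\frac NT\log s .
\]
The two expressions agree because $\bA\bA^*$ and $\bA^*\bA$ have the same
nonzero eigenvalues. For $x>0$, put $\varphi=\bd(\cdot,-x)$ and
$\psi=x\,\tbd(\cdot,-x)$. Differentiating the first expression in $s$ and the
second in $t$, we see that~\eqref{system} reads
\[
\partial_sJ=\varphi,\qquad\partial_tJ=\psi
\qquad\text{at }(s,t)=(x+K\psi,\ 1+\tK\varphi).
\]
Let
\[
\Phi(x)=\int\bigl[J(x+K\psi,\,1+\tK\varphi)-\varphi\,K\psi\bigr]\,df .
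\]
The functions $\varphi$ and $\psi$ are restrictions of functions which are
jointly continuous and holomorphic in $x$. So their $x$-derivatives $\varphi'$
and $\psi'$ are jointly continuous, and we may differentiate under the
integrals. Using $\int h_1\,Kh_2\,df=\int h_2\,\tK h_1\,df$, we get
\[
\Phi'(x)=\int\bigl[\varphi(1+K\psi')+\psi\,\tK\varphi'-\varphi'K\psi-\varphi\,K\psi'\bigr]df
=\int\varphi\,df=\frac NT\,\bs p_T(-x).
\]
Hence $(T/N)\Phi(x)-\int\log(x+\lambda)\,\bs\pi_T(d\lambda)$ is constant in $x$.
Both terms are $\log x+o(1)$ as $x\to\infty$. For the first, this is because
$0<\varphi\le N/(Tx)$ and $0<\psi\le1$ by~\eqref{apriori}. For the second, it is
because $\bs\pi_T$ has a finite first moment. The constant is therefore zero,
and $\mathcal I_T=(T/N)\Phi(1)$ is the stated formula. \qed

\end{document}
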